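\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\def\R{\mathbb R}
\def\bS{\mathbb S}
\def\cA{\mathcal A}
\def\cH{\mathcal H}
\def\cK{\mathcal K}
\def\cM{\mathcal M}
\def\cQ{\mathcal Q}
\def\cV{\mathcal V}
\def\T{\intercal}
\def\smin{\sigma_{\min}}
\def\smax{\sigma_{\max}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\title{Sharp Inner Tolerances for the Dual Riemannian Augmented Lagrangian Method for SDPs with Unit Diagonal}
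\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The dual Riemannian augmented Lagrangian method \texttt{ManiDSDP} of Wang, Hu, and Xia is known to converge on semidefinite programs with unit diagonal when a KKT point exists and the inner errors are summable. We determine how slowly the errors may decay. If they merely tend to zero, then on every feasible problem both infeasibilities vanish, the dual objective converges to the optimal value, and every primal-dual cluster point is a KKT point. If a KKT point exists, the matrix iterates approach the solution set whenever the errors are $o(k^{-\alpha_s})$. Here $\alpha_s=(2^s-1)/(2^{s+1}-1)<1/2$, and $s$ is the singularity degree of the homogeneous dual system. This threshold is exact for every $s$: with errors of order $k^{-\alpha_s}$, the matrix iterates can have a nonoptimal cluster point. For errors of order $k^{-\alpha}$ with $\alpha_s\le\alpha<1$, we prove last-iterate rates and matching lower bounds. For a constant penalty, we also double the admissible relative error, which is best possible.
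\end{abstract}

\section{Introduction}
This paper concerns semidefinite programs (SDPs) of the form
\begin{equation}\label{dsdp}
\begin{cases}
\inf\limits_{y\in\R^m,\,S\in\bS_n}&b^{\T}y\\
\qquad\mathrm{s.t.}&S=\cA^*(y)-C\succeq0,\\
&\diag(S)=\mathbf 1.
\end{cases}\tag{DSDP}
\end{equation}
Here $\bS_n$ is the space of real symmetric matrices of order $n$, and $\cA^*$ is the adjoint of a linear map $\cA:\bS_n\to\R^m$. One assumption is in force throughout.

\begin{assumption}\label{as:basic}
Problem \eqref{dsdp} is feasible, and $\cA\cA^*$ is invertible.
\end{assumption}

Moment relaxations of binary and unit-modulus quadratic programs are the leading examples. For such problems, Wang, Hu, and Xia \cite{WHX} designed \texttt{ManiDSDP}, a dual counterpart of the solver in \cite{WH}. It is an augmented Lagrangian method (ALM) whose subproblems are factorized and solved on the oblique manifold. The accuracy of an inner solve is measured by the size $\nu_k$ of the most negative eigenvalue of a certificate matrix. The global convergence theorem of \cite[Section~5.2]{WHX} assumes a KKT point and a forcing condition on $\nu_k$ with a delay parameter $\rho$, a relative error $\theta<1-\rho$, and \emph{summable} absolute errors $\varepsilon_k$. It concludes that the multipliers converge and that the iterates approach the KKT set. Convergence rates are left open there.

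Summability has been the standard requirement on absolute errors since Rockafellar \cite{Roc76}. Liu, Liu, and Ma \cite{LLM} require it of the linearization gap of the subproblem, and Andrews, Carpentier, and Taylor \cite{ACT} retain it while dispensing with multipliers and feasibility. We show that for \eqref{dsdp} much slower decay suffices, and that the exact requirement is set by one integer. This integer is the singularity degree $s$ defined in Section~\ref{sec:prelim}. Put
\begin{equation}\label{eq:alpha}
\gamma\coloneqq2^{-s},\qquad
\alpha_s\coloneqq\frac{1-\gamma}{2-\gamma}=\frac{2^s-1}{2^{s+1}-1},
\end{equation}
so that $\alpha_0=0$, $\alpha_1=1/3$, $\alpha_2=3/7$, and $\alpha_s\uparrow1/2$. We prove the following.

\smallskip
$\bullet$ If $\varepsilon_k\to0$, then both infeasibilities tend to zero, the dual objective tends to the optimal value, and every primal-dual cluster point is a KKT point (Theorem~\ref{thm:global}). No KKT point needs to exist, and the multipliers may be unbounded.

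$\bullet$ If a KKT point exists and $\varepsilon_k=o(k^{-\alpha_s})$, then the duality gap also tends to zero, and the matrix iterates approach the solution set (Theorem~\ref{thm:main}). Thus $\varepsilon_k=O(k^{-1/2})$ always suffices. For the relaxations above, $\varepsilon_k\to0$ suffices. The theorem gives last-iterate rates and contains the global convergence theorem of \cite{WHX}.

$\bullet$ For every $s$, the condition $o(k^{-\alpha_s})$ cannot be weakened to $O(k^{-\alpha_s})$, and the rates cannot be improved (Theorem~\ref{thm:sharp}).

$\bullet$ For a constant penalty, and also for $\rho=0$, these convergence results hold for all $\theta<2(1-\rho)$. They fail at $\theta=2(1-\rho)$ (Proposition~\ref{prop:slater}).
\smallskip

Several earlier works are close to ours. Nonsummable errors in the proximal point method were treated by Zaslavski \cite{Zas} for coercive objectives, and by Le, Mordukhovich, and Th\'era \cite{LMT} through Tikhonov regularization. In our setting coercivity corresponds to $s=0$, and we leave the algorithm unchanged. Relative error criteria are studied in \cite{SS,MS}, and the descent inequality that lets $\theta$ approach $2$ is familiar from bundle methods \cite{CL}. Linear convergence of the ALM for strictly complementary SDPs, under summable errors, is proved in \cite{LDZ}. The singularity degree is known to govern the rate of alternating projections \cite{DLW}.

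We borrow two tools. The first is the obtuse-angle argument that Beretta, Cesari, Colomboni, and Paudice \cite{BCCP} devised for the last iterate of the subgradient method. Lemma~\ref{lm:excursion} adapts it to implicit steps with delayed and relative errors. The second is Sturm's error bound \cite{Sturm}, whose extremal example also guides our lower bound.

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:alm} recalls the method. Section~\ref{sec:global} treats vanishing errors, Section~\ref{sec:threshold} proves the threshold, and Section~\ref{sec:sharp} shows that it is sharp. Section~\ref{sec:concl} lists what remains open.

\section{Notation and preliminaries}\label{sec:prelim}
Matrices carry the trace inner product and the Frobenius norm $\|\cdot\|$. The cone of positive semidefinite (PSD) matrices is $\bS_n^+$, and $\Diag(z)$ is the diagonal matrix with diagonal $z$. Let $\cQ$ be the orthogonal projector onto $\ker\cA$, let $N\coloneqq\dim\ker\cA$, and set
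\begin{gather*}
\cM\coloneqq\{S\in\bS_n^+\mid\diag(S)=\mathbf1\},\qquad D\coloneqq\cA^*(\cA\cA^*)^{-1}b,\\
y(S)\coloneqq(\cA\cA^*)^{-1}\cA(S+C),\qquad R(S)\coloneqq\cA^*(y(S))-S-C=-\cQ(S+C).
\end{gather*}
Then \eqref{dsdp} amounts to minimizing $b^\T y(S)=\langle D,S+C\rangle$ over $S\in\cM$ subject to $R(S)=0$. Since $\cM$ is compact, the optimal value $p^\star$ is attained. We write $\mathcal S^\star$ for the set of optimal $S$. The dual problem is
\begin{equation}\label{psdp}
\sup_{X\succeq0,\,z\in\R^n}\ \langle C,X+\Diag(z)\rangle+\mathbf1^\T z
\qquad\mathrm{s.t.}\qquad\cA(X+\Diag(z))=b.\tag{PSDP}
\end{equation}
The KKT set $\cK$ consists of all $(S,y,X,z)$ that are feasible for the two problems and satisfy $XS=0$.

Define
\[
\cV\coloneqq\{S\in\bS_n\mid\diag(S)=\mathbf1,\ R(S)=0\},\qquad\cH\coloneqq(\spn\cV)^\perp.
\]
We call $H\in\cH\cap\bS_n^+$ the \emph{homogeneous dual system}. A \emph{facial reduction sequence} of length $j$ for it consists of matrices $T_1,\dots,T_j\in\cH^\perp$ and subspaces $\R^n=L_0\supseteq\dots\supseteq L_j$ with two properties. First, the form $x^\T T_ix$ is nonnegative on $L_{i-1}$, and its zero set in $L_{i-1}$ is $L_i$. Second, some matrix in $\cH\cap\bS_n^+$ has range $L_j$. The \emph{singularity degree} $s$ is the least length of such a sequence, with the convention that $s=0$ if $\cH\cap\bS_n^+=\{0\}$. One always has $s\le n-1$.

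\begin{lemma}[Sturm \cite{Sturm}]\label{lm:sturm}
There is a constant $c$ such that every $H\in\cH$ with $\|H\|\le1$ satisfies
\[
\dist(H,\cH\cap\bS_n^+)\le c\,\max\{0,-\lambda_{\min}(H)\}^{\gamma},\qquad\gamma=2^{-s}.
\]
\end{lemma}

When $\cH\cap\bS_n^+=\{0\}$, the lemma follows from homogeneity and compactness of the unit sphere.

\begin{remark}\label{rem:slater}
We have $s=0$ if and only if \eqref{dsdp} satisfies Slater's condition, that is, has a positive definite feasible $S$. Indeed, feasibility excludes positive definite matrices from $\cH$, so $s=0$ means $\cH\cap\bS_n^+=\{0\}$. By separation, this holds exactly when $\spn\cV$ contains a positive definite matrix, and a positive multiple of such a matrix lies in $\cV$. Slater's condition implies $\cK\ne\emptyset$. The moment relaxations tested in \cite{WHX} satisfy it, because the uniform measure on the cube or torus has moment matrix $I$.
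\end{remark}

\section{The dual projected ALM with inexact subproblems}\label{sec:alm}
We write $W^k$ for the multiplier called $\widetilde X^k$ in \cite{WHX}. Let $W^0=0$ and $0<\smin\le\sigma_k\le\smax$. At iteration $k\ge0$, an inner solver returns a matrix $S^{k+1}\in\cM$ that approximately minimizes $\langle D+W^k,S+C\rangle+\frac{\sigma_k}2\|R(S)\|^2$. The method then sets
\begin{equation}\label{eq:alm}
\begin{gathered}
y^{k+1}=y(S^{k+1}),\qquad R^{k+1}=R(S^{k+1}),\qquad W^{k+1}=W^k-\sigma_kR^{k+1},\\
z^{k+1}=\diag\bigl((D+W^{k+1})S^{k+1}\bigr),\qquad X^{k+1}=D+W^{k+1}-\Diag(z^{k+1}).
\end{gathered}
\end{equation}
A \emph{run} is any sequence that obeys \eqref{eq:alm} with $S^k\in\cM$ for all $k\ge1$. As in the convergence proof of \cite{WHX}, the inner solver enters only through the certificate $X^k$. Our convergence results therefore apply to \texttt{ManiDSDP} with any rank policy. For $k\ge1$, put
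\begin{gather*}
\nu_k\coloneqq\max\{0,-\lambda_{\min}(X^k)\},\qquad d_k\coloneqq2n\sigma_{k-1}\nu_k,\qquad r_k\coloneqq\sigma_{k-1}^2\|R^k\|^2,\\
p_k\coloneqq b^\T y^k,\qquad q_k\coloneqq\langle C,X^k+\Diag(z^k)\rangle+\mathbf1^\T z^k.
\end{gather*}
Since $W^k\in\spn R(\cM)\subseteq\ker\cA$ and $\mathbf1^\T z^k=\langle D+W^k,S^k\rangle$, we have
\begin{equation}\label{eq:ident}
\begin{gathered}
\cA(X^k+\Diag(z^k))=b,\qquad\langle X^k,S^k\rangle=0,\\
q_k=\langle D+W^k,S^k+C\rangle=p_k-\langle W^k,R^k\rangle.
\end{gathered}
\end{equation}
The KKT residual is thus $\eta_k\coloneqq\max\{\|R^k\|,\nu_k,|p_k-q_k|\}$. It dominates the normalized residual in the stopping test of \cite{WHX}.

\begin{assumption}\label{as:forcing}
Let $\kappa\coloneqq\smax/\smin$. For some $\rho\in[0,1)$, some
\[
0\le\theta<\theta^\star\coloneqq(1-\rho)\max\Bigl\{1,\frac2{1-\rho+\kappa\rho}\Bigr\},
\]
and some numbers $\varepsilon_k\ge0$, the run satisfies
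\begin{equation}\label{eq:forcing}
d_{k+1}\le\rho d_k+\theta r_{k+1}+\varepsilon_k,\qquad k\ge1.
\end{equation}
\end{assumption}

The forcing condition of \cite{WHX} is the special case in which $\theta<1-\rho$ and $\sum_k\varepsilon_k<\infty$. Note that $\theta^\star\le2$, and that $\theta^\star=2(1-\rho)$ if $\kappa=1$ or $\rho=0$.

For $W\in\ker\cA$, define the dual function and its gap by
\[
g(W)\coloneqq\min_{S\in\cM}\langle D+W,S+C\rangle,\qquad f(W)\coloneqq p^\star-g(W),\qquad f_k\coloneqq f(W^k).
\]

\begin{lemma}\label{lm:dual}
We have $\inf f=0$. If $(S^\star,y^\star,X^\star,z^\star)\in\cK$, then $W^\star\coloneqq X^\star+\Diag(z^\star)-D$ lies in $\ker\cA$ and $f(W^\star)=0$.
\end{lemma}
\begin{proof}
The supremum of $\langle W,S+C\rangle$ over $W\in\ker\cA$ is $0$ if $R(S)=0$ and $+\infty$ otherwise. As $\cM$ is compact and convex, the minimax theorem gives $\sup g=p^\star$. Next, $\cA(W^\star)=b-b=0$, and $\langle D+W^\star,S-S^\star\rangle=\langle X^\star,S\rangle\ge0$ for all $S\in\cM$. Hence $g(W^\star)=\langle D,S^\star+C\rangle\ge p^\star$.
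\end{proof}

The next lemma is the classical reading of an ALM step as an inexact proximal step on $f$.

\begin{lemma}\label{lm:step}
For every run, every $k\ge1$, and every $W\in\ker\cA$,
\begin{align}
|q_k-p^\star|&\le f_k+n\nu_k,\label{eq:q}\\
\|W^{k+1}-W\|^2&\le\|W^k-W\|^2+d_{k+1}-r_{k+1}-2\sigma_k\bigl(f_{k+1}-f(W)\bigr),\label{eq:fejer}\\
2(f_{k+1}-f_k)&\le(d_{k+1}-2r_{k+1})/\sigma_k.\label{eq:descent}
\end{align}
\end{lemma}
\begin{proof}
For $S\in\cM$, we have $\langle D+W^k,S-S^k\rangle=\langle X^k,S\rangle\ge-n\nu_k$ by \eqref{eq:ident}. Therefore
\begin{equation}\label{eq:lingap}
0\le q_k-g(W^k)\le n\nu_k,
\end{equation}
which gives \eqref{eq:q}. Moreover,
\[
g(W)\le\langle D+W,S^{k+1}+C\rangle=q_{k+1}+\langle W^{k+1}-W,R^{k+1}\rangle,
\]
so $\langle W^{k+1}-W,R^{k+1}\rangle\ge f_{k+1}-f(W)-n\nu_{k+1}$. Inserting this into
\begin{equation}\label{eq:expand}
\|W^k-W\|^2=\|W^{k+1}-W\|^2+2\sigma_k\langle W^{k+1}-W,R^{k+1}\rangle+r_{k+1}
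\end{equation}
proves \eqref{eq:fejer}. The choice $W=W^k$ gives \eqref{eq:descent}.
\end{proof}

\section{Global convergence with vanishing errors}\label{sec:global}
Assumption~\ref{as:forcing} is in force in this section. We first absorb the delayed and relative errors into a Lyapunov term.

\begin{lemma}\label{lm:lyap}
There are constants $\beta,c_0>0$ and $K\ge0$, depending only on $\rho,\theta,\smin,\smax$, with the following property. Let $F_k\coloneqq f_k+\beta(d_k+r_k)$. Then there are numbers $B_k\in[0,KF_k]$ such that, for all $k\ge1$ and $W\in\ker\cA$,
\begin{equation}\label{eq:lyap}
\|W^{k+1}-W\|^2+B_{k+1}\le\|W^k-W\|^2+B_k-2\sigma_k\bigl(F_{k+1}-f(W)-c_0\varepsilon_k\bigr).
\end{equation}
\end{lemma}
\begin{proof}
Choose $\zeta>0$ and $\lambda\ge0$ such that
\[
\xi\coloneqq1-\frac{\theta(1+\zeta)}{1-\rho}+\frac\lambda{\smax}\Bigl(2-\theta\,\frac{1-\rho+\kappa\rho}{1-\rho}\Bigr)>0.
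\]
If $\theta<1-\rho$, take $\lambda=0$ and $\zeta$ small. Otherwise $\theta<\theta^\star$ makes the last bracket positive, and we take $\zeta=1$ and $\lambda$ large. Put
\[
\mu\coloneqq\frac{1+\zeta+\lambda/\smin}{1-\rho},\qquad
\mu_k\coloneqq1+\zeta+\frac\lambda{\sigma_k}+\rho\mu\le\mu,\qquad
B_k\coloneqq2\lambda f_k+\rho\mu d_k.
\]
By \eqref{eq:forcing}, $-\rho\mu d_k\le-\rho\mu_kd_k\le\mu_k(\theta r_{k+1}+\varepsilon_k-d_{k+1})$. Together with \eqref{eq:descent}, this yields
\[
B_{k+1}-B_k+d_{k+1}-r_{k+1}\le-\zeta d_{k+1}-\Bigl(1+\frac{2\lambda}{\sigma_k}-\theta\mu_k\Bigr)r_{k+1}+\mu\varepsilon_k.
\]
Since $\theta<2$,
\[
1+\frac{2\lambda}{\sigma_k}-\theta\mu_k
=1-\frac{\theta(1+\zeta)}{1-\rho}+\frac{(2-\theta)\lambda}{\sigma_k}-\frac{\theta\rho\lambda}{(1-\rho)\smin}\ge\xi.
\]
Adding \eqref{eq:fejer} proves the lemma with $\beta=\min\{\zeta,\xi\}/(2\smax)$, $c_0=\mu/(2\smin)$, and $K=\max\{2\lambda,\rho\mu/\beta\}$.
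\end{proof}

The next lemma shows that errors do not accumulate in $F_k$: only the largest one matters. The use of last visits to a ladder of levels to produce pairwise obtuse vectors comes from \cite[Section~4]{BCCP}.

\begin{lemma}\label{lm:excursion}
Let $1\le a\le T$, and let $\delta\ge0$ satisfy $c_0\varepsilon_k\le\delta$ for $a\le k<T$. Then
\[
F_T\le c_1\bigl(F_a+2(N+1)\delta\bigr),\qquad c_1\coloneqq1+\frac K{2\smin}.
\]
\end{lemma}
\begin{proof}
Let $h_j\coloneqq F_a+2j\delta$ for $0\le j\le N+1$, and let $h\coloneqq h_{N+1}$. Suppose that $F_T>c_1h$. Let $t_j$ be the largest $t\in[a,T]$ with $F_t\le h_j$. Then $t_j<T$, and $F_{k+1}>h_j$ for $t_j\le k<T$. Also $f_{t_j}\le h_j$ and $B_{t_j}\le Kh$. Put $V_j\coloneqq W^{t_j}-W^T$.

Fix $i<j$. Sum \eqref{eq:lyap} over $t_j\le k<T$, once with $W=W^{t_i}$ and once with $W=W^{t_j}$:
\begin{align*}
\|V_i\|^2&\le\|V_i-V_j\|^2+Kh-2\sum_{k=t_j}^{T-1}\sigma_k(F_{k+1}-h_i-\delta),\\
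\|V_j\|^2&\le Kh-2\sum_{k=t_j}^{T-1}\sigma_k(F_{k+1}-h_j-\delta).
\end{align*}
Add these inequalities and use $h_i+2\delta\le h_j$. Keeping only the last of the resulting positive summands gives
\[
\langle V_i,V_j\rangle\le Kh-2\sum_{k=t_j}^{T-1}\sigma_k(F_{k+1}-h_j)\le Kh-2\smin(F_T-h)<0.
\]
The $N+2$ vectors $V_j$ lie in a space of dimension $N$, so $\sum_ju_jV_j=0$ for some $u\ne0$ with $\sum_ju_j=0$. Then $V\coloneqq\sum_{u_i>0}u_iV_i=\sum_{u_j<0}|u_j|V_j$, where both sums are nonempty. Taking the inner product of the two sums gives $\|V\|^2<0$, a contradiction.
\end{proof}

\begin{proposition}\label{prop:last}
For $k\ge2$ and $W\in\ker\cA$, let
\[
\Lambda_k(W)\coloneqq\|W^1-W\|^2+B_1+2\smax\Bigl(kf(W)+c_0\sum_{j=1}^k\varepsilon_j\Bigr).
\]
Then, with a constant $c_2$ depending only on $\rho,\theta,\smin,\smax$,
\begin{align}
\|W^k-W\|^2+2\smin\sum_{j=2}^kF_j&\le\Lambda_k(W),\label{eq:sum}\\
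f_k+\|R^k\|^2+n\nu_k+|q_k-p^\star|&\le c_2\Bigl(\frac{\Lambda_k(W)}k+(N+1)\max_{k/2<j\le k}\varepsilon_j\Bigr).\label{eq:last}
\end{align}
\end{proposition}
\begin{proof}
Summing \eqref{eq:lyap} gives \eqref{eq:sum}. The interval $(k/2,k]$ contains at least $k/2$ integers, all at least $2$. One of them, say $a$, therefore satisfies $F_a\le\Lambda_k(W)/(\smin k)$. Apply Lemma~\ref{lm:excursion} with $T=k$ and $\delta=c_0\max_{k/2<j\le k}\varepsilon_j$. By \eqref{eq:q}, the left side of \eqref{eq:last} is at most $F_k$ times a constant that depends only on $\beta$ and $\smin$.
\end{proof}

\begin{theorem}[Global convergence]\label{thm:global}
Under Assumptions~\ref{as:basic} and~\ref{as:forcing},
\begin{equation}\label{eq:limsup}
\limsup_{k\to\infty}\bigl(\|R^k\|^2+n\nu_k+|q_k-p^\star|\bigr)\le c_3(N+1)\limsup_{k\to\infty}\varepsilon_k,
\end{equation}
where $c_3$ depends only on $\rho,\theta,\smin,\smax$. If $\varepsilon_k\to0$, then:
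\begin{enumerate}[(i)]
\item $R^k\to0$, $\nu_k\to0$, and $q_k\to p^\star$;
\item all cluster points of $\{(S^k,y^k,X^k,z^k)\}$ belong to $\cK$;
\item $\frac1k\sum_{j=1}^k|p_j-p^\star|\to0$ and $\frac1k\sum_{j=1}^k\eta_j\to0$. In particular, the stopping test with any positive tolerance is met after finitely many iterations.
\end{enumerate}
\end{theorem}
\begin{proof}
For each $W$, we have $\limsup\Lambda_k(W)/k\le2\smax(f(W)+c_0\limsup\varepsilon_k)$. Since $\inf f=0$, \eqref{eq:last} gives \eqref{eq:limsup}, and (i) follows.

By (i) and \eqref{eq:ident}, a cluster point $(S,y,X,z)$ is feasible for both problems and satisfies $\langle X,S\rangle=0$. Both matrices are PSD, so $XS=0$. This proves (ii).

The sequence $\{S^k\}$ is bounded and its cluster points are feasible, so $\liminf p_k\ge p^\star$. Summing \eqref{eq:expand} with $W=0$ from iteration $0$ onward and using \eqref{eq:ident}, we obtain
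\[
2\sum_{j=1}^k\sigma_{j-1}(p_j-q_j)=-\|W^k\|^2-\sum_{j=1}^kr_j\le0.
\]
Since $|x|=x+2\max\{0,-x\}$, it follows that
\[
\sum_{j=1}^k\sigma_{j-1}|p_j-p^\star|\le\sum_{j=1}^k\sigma_{j-1}\bigl(q_j-p^\star+2\max\{0,p^\star-p_j\}\bigr)=o(k).
\]
Together with (i), this proves (iii).
\end{proof}

\section{The tolerance threshold}\label{sec:threshold}
Theorem~\ref{thm:global} controls the duality gap $\langle W^k,R^k\rangle$ only on average, because $W^k$ may be unbounded. The following lemma improves on the Cauchy--Schwarz inequality by the factor $(1+\|W\|)^{-\gamma}$. The point is that most of a large multiplier with bounded dual gap contributes with the favorable sign.

\begin{lemma}\label{lm:gap}
For every $M>0$ there is a constant $c$ such that
\[
\langle W,R(S)\rangle\le c\,(1+\|W\|)^{1-\gamma}\|R(S)\|
\]
for all $S\in\cM$ and all $W\in\ker\cA$ with $f(W)\le M$. If $s=0$, the same bound holds for $|\langle W,R(S)\rangle|$.
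\end{lemma}
\begin{proof}
All implied constants in this proof depend only on the data and on $M$. Let $\widehat S\in\cM$ attain the minimum defining $g(W)$. Since $I\in\cM$ is positive definite, there is a vector $z$ such that $X\coloneqq D+W-\Diag(z)\succeq0$ and $X\widehat S=0$. Thus $z=\diag((D+W)\widehat S)$, and $\|z\|=O(1+\|W\|)$. Define
\[
\tau\coloneqq\frac{\mathbf1^\T z+\langle W,C\rangle}n=\frac{g(W)-\langle D,C\rangle}n,\qquad
H\coloneqq W-\Diag(z)+\tau I=X-D+\tau I.
\]
As $p^\star-M\le g(W)\le p^\star$, we have $\tau=O(1)$. Hence $\max\{0,-\lambda_{\min}(H)\}=O(1)$, and $\|H\|\le c'(1+\|W\|)$ for a constant $c'>0$. Every symmetric $S$ with unit diagonal satisfies
\begin{equation}\label{eq:H}
\langle H,S\rangle=\langle W,S+C\rangle=-\langle W,R(S)\rangle.
\end{equation}
In particular, $H\in\cH$. Lemma~\ref{lm:sturm}, applied to $H/(c'(1+\|W\|))$, provides $\overline H\in\cH\cap\bS_n^+$ with
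\[
\|\overline H-H\|=O\bigl((1+\|W\|)^{1-\gamma}\bigr).
\]

Let $S\in\cM$, and let $\overline S$ be its projection onto the affine space $\cV$. This space is defined by a consistent linear system, and $S$ already has unit diagonal, so $\|S-\overline S\|=O(\|R(S)\|)$. Using \eqref{eq:H}, then $\langle\overline H,S\rangle\ge0$, and then $\overline H-H\in\cH$, we get
\[
\langle W,R(S)\rangle=-\langle H,S\rangle\le\langle\overline H-H,S\rangle=\langle\overline H-H,S-\overline S\rangle.
\]
This proves the bound. If $s=0$, then $\overline H=0$ and the inequality in the last display is an equality.
\end{proof}

\begin{theorem}[Convergence to the solution set]\label{thm:main}
Let Assumptions~\ref{as:basic} and~\ref{as:forcing} hold with bounded $\{\varepsilon_k\}$, and let $\cK\ne\emptyset$. Put
\[
E_k\coloneqq1+\sum_{j=1}^k\varepsilon_j,\qquad\omega_k\coloneqq\frac{E_k}k+\max_{k/2<j\le k}\varepsilon_j.
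\]
Then
\begin{equation}\label{eq:rates}
\|R^k\|^2+\nu_k+|q_k-p^\star|=O(\omega_k),\qquad|p_k-p^\star|^2=O\bigl(E_k^{1-\gamma}\omega_k\bigr).
\end{equation}
Moreover, with $\gamma$ and $\alpha_s$ as in \eqref{eq:alpha}:
\begin{enumerate}[(i)]
\item If $\varepsilon_k=o(k^{-\alpha_s})$, then $\eta_k\to0$, $p_k\to p^\star$, and $\dist(S^k,\mathcal S^\star)\to0$.
\item If $\varepsilon_k=O(k^{-\alpha})$ with $\alpha_s\le\alpha<1$, then
\[
\|R^k\|=O(k^{-\alpha/2}),\qquad|p_k-p^\star|=O\bigl(k^{-(2-\gamma)(\alpha-\alpha_s)/2}\bigr).
\]
\item If $s=0$ and $\varepsilon_k\to0$, then the run is bounded and $\dist((S^k,y^k,X^k,z^k),\cK)\to0$.
\item If $\sum_k\varepsilon_k<\infty$, then the conclusions of (iii) hold for any $s$. In addition, $\sum_k\nu_k<\infty$, and each of the sequences $\{W^k\}$, $\{X^k\}$, $\{z^k\}$ converges.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $W^\star$ from Lemma~\ref{lm:dual}, so that $\Lambda_k(W^\star)=O(E_k)$. Proposition~\ref{prop:last} gives $\|W^k\|^2=O(E_k)$, $f_k=O(\omega_k)$, and the first estimate in \eqref{eq:rates}. Since $\{\omega_k\}$ is bounded, Lemma~\ref{lm:gap} applies to all $W^k$ with one value of $M$. Therefore
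\[
p_k-p^\star=q_k-p^\star+\langle W^k,R^k\rangle\le O(\omega_k)+O\bigl(E_k^{(1-\gamma)/2}\omega_k^{1/2}\bigr).
\]
In the other direction, $p^\star=g(W^\star)\le p_k-\langle W^\star,R^k\rangle$, so $p^\star-p_k\le\|W^\star\|\|R^k\|=O(\omega_k^{1/2})$. As $E_k\ge1$ and $\omega_k=O(\omega_k^{1/2})$, the second estimate in \eqref{eq:rates} follows.

If $\varepsilon_k=O(k^{-\alpha})$ with $0\le\alpha<1$, then $E_k=O(k^{1-\alpha})$ and $\omega_k=O(k^{-\alpha})$. The identity
\begin{equation}\label{eq:exponent}
(1-\alpha)(1-\gamma)-\alpha=-(2-\gamma)(\alpha-\alpha_s)
\end{equation}
proves (ii). Under the hypothesis of (i) we have $\omega_k=o(k^{-\alpha_s})$, so $E_k^{1-\gamma}\omega_k\to0$. Hence $\eta_k\to0$ and $p_k\to p^\star$. All cluster points of the bounded sequence $\{S^k\}$ are then optimal, which proves (i).

If $s=0$, Lemma~\ref{lm:gap} shows that $\{\langle W^k,R(S)\rangle\}_k$ is bounded for each $S\in\cM$. The matrices $W^k$ lie in the finite-dimensional space $\spn R(\cM)$, so they are bounded. By \eqref{eq:alm}, the whole run is bounded. Theorem~\ref{thm:global}(ii) now gives (iii).

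Finally, let $\sum_k\varepsilon_k<\infty$. By \eqref{eq:sum} with $W=W^\star$, the run is bounded and $\sum_kF_k<\infty$. Thus $\sum_k\nu_k<\infty$ and $B_k\to0$, and Theorem~\ref{thm:global}(ii) gives the conclusions of (iii). Let $\overline W$ be the limit of $W^k$ along a convergent subsequence of the run. Then $f(\overline W)=0$ by Lemma~\ref{lm:dual}. By \eqref{eq:lyap}, the quantity
\[
\|W^k-\overline W\|^2+B_k+2\smax c_0\sum_{j\ge k}\varepsilon_j
\]
is nonincreasing. It tends to zero along the subsequence, so $W^k\to\overline W$.

Now let $(S,y,X,z)$ and $(S',y',X',z')$ be two cluster points. Both lie in $\cK$, and $X-X'=\Diag(z'-z)$ because $W^k$ converges. Consequently,
\[
\langle X,S'\rangle+\langle X',S\rangle=\langle X-X',S'-S\rangle=0.
\]
Both terms on the left are nonnegative, so $X'S=0=XS$. Hence $\Diag(z'-z)S=0$, and taking diagonals gives $z=z'$ and $X=X'$. This proves (iv).
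\end{proof}

Part (iv) contains the global convergence theorem of \cite{WHX}. It adds the convergence of $X^k$ and $z^k$ and allows the larger range $\theta<\theta^\star$.

\begin{corollary}\label{cor:spectral}
Let $\cK\ne\emptyset$, and consider any run.
\begin{enumerate}[(i)]
\item If $\nu_k=o(k^{-\alpha_s})$, and in particular if $\nu_k=O(k^{-1/2})$, then $\eta_k\to0$ and $\dist(S^k,\mathcal S^\star)\to0$.
\item Under Slater's condition, $\dist((S^k,y^k,X^k,z^k),\cK)\to0$ if and only if $\nu_k\to0$.
\end{enumerate}
\end{corollary}
\begin{proof}
Every run satisfies \eqref{eq:forcing} with $\rho=\theta=0$ and $\varepsilon_k=2n\smax\nu_{k+1}$, so Theorem~\ref{thm:main} applies. For necessity in (ii), note that $\nu_k\le\dist(X^k,\bS_n^+)$.
\end{proof}

\begin{remark}
The proofs of \eqref{eq:limsup} and \eqref{eq:rates} use $\nu_k$ only through \eqref{eq:lingap}. They remain valid if $n\nu_k$ is replaced everywhere by the linearization gap $q_k-g(W^k)$, which is the error measure of \cite{LLM}. For $1/2<\alpha<1$, \cite[Theorem~4.3]{LLM} obtains $\|R^k\|^2=O(k^{-\alpha})$ from tolerances of order $k^{-2\alpha}$. On \eqref{dsdp}, tolerances of order $k^{-\alpha}$ are enough.
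\end{remark}

\section{Sharpness}\label{sec:sharp}
We now construct runs that attain the bounds above. They show that the error conditions cannot be weakened in any theorem that, like ours and that of \cite{WHX}, accepts every inner solution with a sufficiently accurate certificate. We do not claim that a particular trust-region code produces these runs.

\subsection{Lifting to unit diagonal}
Let $\ell\ge2$ be a power of two and $n=\ell^2$. Let $P_1,\dots,P_n$ be the Kronecker products of $\log_2\ell$ factors taken from
\[
\begin{pmatrix}1&0\\0&1\end{pmatrix},\quad
\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad
\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad
\begin{pmatrix}0&1\\-1&0\end{pmatrix}.
\]
These are orthogonal matrices, and $\{P_a/\sqrt\ell\}$ is an orthonormal basis of $\R^{\ell\times\ell}$. For $A\in\R^{\ell\times\ell}$, let $\iota(A)$ be the matrix of the map $Y\mapsto AY$ in this basis. Its diagonal entries are $\Tr(P_a^\T AP_a)/\ell$. Thus, for a fixed orthogonal matrix $U$,
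\begin{equation}\label{eq:iota}
\iota(A)=U^\T(I_\ell\otimes A)U,\qquad\diag(\iota(A))=\frac{\Tr A}\ell\,\mathbf1.
\end{equation}

Let $\Gamma,G_0,\dots,G_s\in\bS_\ell$ be nonzero and pairwise orthogonal in the trace inner product. Suppose that $\Gamma\succeq0$ and that all these matrices annihilate a unit vector $e$. Choose a surjective $\cA$ with $\ker\cA=\spn\{\iota(G_0),\dots,\iota(G_s)\}$, and set $C=0$ and $b=\cA(\iota(\Gamma))$. Then $D=\iota(\Gamma)$. The matrices $S=\ell\,\iota(ee^\T)$ and $X=D$, with $y=y(S)$ and $z=0$, form a KKT point, and $p^\star=0$.

For $w\in\R^{s+1}$ and $Z\in\bS_\ell$, put
\[
G(w)\coloneqq\Gamma+\sum_{i=0}^sw_iG_i,\qquad
\Omega\coloneqq\{w\mid G(w)\succeq0\},\qquad
\Delta_i(Z)\coloneqq\frac{\langle G_i,Z\rangle}{\|G_i\|^2}.
\]
The set $\Omega$ is convex and contains $0$. We use a constant penalty $\sigma$ and write $W^k=\sum_iw_i^k\,\iota(G_i)$. If $Z\succeq0$ and $\Tr Z\le1$, a \emph{step with $Z$} is the choice
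\[
S^k=\ell\,\iota\bigl(Z+(1-\Tr Z)ee^\T\bigr)\in\cM.
\]

\begin{lemma}\label{lm:lift}
A step with $Z$ gives
\[
w^k=w^{k-1}+\sigma\ell\,\Delta(Z),\qquad
\|R^k\|^2=\ell^3\sum_{i=0}^s\|G_i\|^2\Delta_i(Z)^2,\qquad
p_k=n\langle\Gamma,Z\rangle.
\]
If $w^k\in\Omega$, then $\nu_k=\langle G(w^k),Z\rangle$.
\end{lemma}
\begin{proof}
By \eqref{eq:iota}, $\iota$ is multiplicative and $\langle\iota(A),\iota(A')\rangle=\ell\langle A,A'\rangle$. Hence $R^k=-\ell\sum_i\Delta_i(Z)\iota(G_i)$ and $p_k=\langle D,S^k\rangle=n\langle\Gamma,Z\rangle$, which gives the first three formulas. Also,
\[
z^k=\ell\diag\bigl(\iota(G(w^k)Z)\bigr)=\langle G(w^k),Z\rangle\mathbf1,\qquad
X^k=\iota(G(w^k))-\langle G(w^k),Z\rangle I.
\]
For $w^k\in\Omega$, we have $\lambda_{\min}(G(w^k))=0$ because $G(w^k)e=0$. This gives $\nu_k$.
\end{proof}

\subsection{A strictly feasible instance}
\begin{proposition}\label{prop:slater}
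There is an instance with $s=0$ that admits each of the following runs, with a constant penalty.
\begin{enumerate}[(i)]
\item A run in which $\|R^k\|$ is a positive constant and which, for every $\rho\in[0,1)$, satisfies \eqref{eq:forcing} with $\theta=2(1-\rho)$ and $\varepsilon_k=0$.
\item For any $\tau_k\ge0$ with $\sum_k\tau_k=\infty$, a run with $\nu_k\le\tau_k$ in which $W^k$ does not converge.
\item For any $\alpha\in[0,1)$, a run with $\nu_k\le k^{-\alpha}$ in which $\min\{\|R^k\|,p_k-p^\star\}\ge k^{-\alpha/2}$ for infinitely many $k$.
\end{enumerate}
\end{proposition}
\begin{proof}
Take $\ell=4$, $\sigma=3/4$, $\Gamma=\Diag(0,1,1,0)$, $G_0=\Diag(1,-1,1,0)$, and $e=(0,0,0,1)^\T$. Then $G(w)=\Diag(w,1-w,1+w,0)$ and $\Omega=[0,1]$. The matrix $\frac45\iota(\Diag(1,2,1,1))$ is feasible and positive definite, so $s=0$.

Let $h\in[0,1]$. An \emph{up step}, with $Z=\Diag(h,0,0,0)$, increases $w$ by $h$. A \emph{down step}, with $Z=\Diag(0,h,0,0)$, decreases $w$ by $h$ and has $p_k=16h$. As long as $w^k\in[0,1]$, Lemma~\ref{lm:lift} gives $\nu_k=hw^k$ for an up step and $\nu_k=h(1-w^k)$ for a down step. In both cases $\|R^k\|^2=64h^2/3$, $r_k=12h^2$, and $d_k=24\nu_k$.

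For (i), alternate up and down steps with $h=1$. Then $d_k=24=2r_k$ for all $k$.

For (ii), sweep back and forth between $0$ and $1$. At step $k$, let $h$ be the smaller of $\tau_k$ and the distance to the endpoint being approached. Each sweep ends because $\sum_k\tau_k=\infty$.

For (iii), take an up step with $h=\min\{k^{-\alpha},1-w^{k-1}\}$ if $w^{k-1}<1$, and a down step with $h=k^{-\alpha/2}$ if $w^{k-1}=1$. Such a down step has $\nu_k=h^2$, and there are infinitely many of them because $\sum_kk^{-\alpha}=\infty$.
\end{proof}

By (i), the bound $\theta^\star$ is optimal when $\kappa=1$ or $\rho=0$. By (ii), summability cannot be relaxed if one asks for convergence of the multipliers themselves.

\subsection{Instances of every singularity degree}
\begin{theorem}[Sharpness of the threshold]\label{thm:sharp}
For every integer $s\ge0$ there is an instance of \eqref{dsdp} with $\cK\ne\emptyset$ and singularity degree $s$ that has the following property. For every $\alpha\in[\alpha_s,1)$, there are a constant $c>0$ and a run with constant penalty and $\nu_k=O(k^{-\alpha})$ such that
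\[
\|R^k\|\ge c\,k^{-\alpha/2}\qquad\text{and}\qquad p_k-p^\star\ge c\,k^{-(2-\gamma)(\alpha-\alpha_s)/2}
\]
for infinitely many $k$. For $\alpha=\alpha_s$, the sequence $\{S^k\}$ has a cluster point outside $\mathcal S^\star$.
\end{theorem}
\begin{proof}
The case $s=0$ is Proposition~\ref{prop:slater}(iii). Fix an integer $s\ge1$, and define $\gamma$ and $\alpha_s$ by \eqref{eq:alpha}. Choose a power of two $\ell>2s$ and orthonormal vectors $e,u_1,\dots,u_s,v_1,\dots,v_s\in\R^\ell$. With $v_{s+1}\coloneqq0$, set
\[
\Gamma=v_1v_1^\T,\qquad G_0=\sum_{i=1}^su_iu_i^\T,\qquad
G_i=u_iv_i^\T+v_iu_i^\T+v_{i+1}v_{i+1}^\T\quad(1\le i\le s).
\]
These matrices are pairwise orthogonal, with $\|G_0\|^2=s$ and $\|G_s\|^2=2$. Apart from a zero block, $G(w)$ consists of the blocks
\begin{equation}\label{eq:blocks}
\begin{pmatrix}w_0&w_1\\w_1&1\end{pmatrix},\quad
\begin{pmatrix}w_0&w_2\\w_2&w_1\end{pmatrix},\quad\dots,\quad
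\begin{pmatrix}w_0&w_s\\w_s&w_{s-1}\end{pmatrix}
\end{equation}
in the bases $(u_i,v_i)$. For $t\ge1$, the point
\[
\chi(t)\coloneqq\bigl(t,\ t^{1-2^{-1}},\ \dots,\ t^{1-2^{-s}}\bigr)
\]
lies in $\Omega$, and $G(\chi(t))$ annihilates the vectors $\varphi_i\coloneqq v_i-t^{-2^{-i}}u_i$. We take $\sigma=1/\ell$, so a step with $Z$ adds $\Delta(Z)$ to $w$. The run will drift outward inside $\Omega$ and take a nonoptimal step at each point $\chi(2^j)$.

\emph{Step 1: drifting.} Let $x\in\R^{s+1}$ satisfy $x_0>0$ and $|x_i|\le4x_0$ for all $i$. Define $\xi_{s+1}=0$ and $\xi_i=\frac12(\|G_i\|^2x_i/x_0-\xi_{i+1}^2)$ for $i=s,\dots,1$, and let
\[
Z_x\coloneqq x_0\sum_{i=1}^s(u_i+\xi_iv_i)(u_i+\xi_iv_i)^\T\succeq0.
\]
Then $\langle G_0,Z_x\rangle=sx_0$ and $\langle G_i,Z_x\rangle=x_0(2\xi_i+\xi_{i+1}^2)$, so $\Delta(Z_x)=x$. The numbers $\xi_i$ are bounded in terms of $s$, so $\Tr Z_x\le\bar cx_0$ with $\bar c$ depending only on $s$. Suppose that $w$ and $w+x$ lie in $\Omega\cap[0,t]^{s+1}$, where $t\ge1$, and let $M\ge\bar ct$ be an integer. Then $M$ steps with $Z_x/M$ move $w$ to $w+x$ within this convex set. By Lemma~\ref{lm:lift}, each of them has
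\begin{equation}\label{eq:drift}
\nu_k\le\|G(w^k)\|\Tr(Z_x)/M=O(t^2/M).
\end{equation}

\emph{Step 2: a nonoptimal step.} Suppose that $w^{k-1}=\chi(t)$. Let
\[
Z(t)\coloneqq\sum_{i=1}^sa_i\varphi_i\varphi_i^\T,\qquad a_i\coloneqq2^{i-1}t^{-1+2^{1-i}}.
\]
We have $a_1=1$ and $a_{i+1}=2a_it^{-2^{-i}}$ for $i<s$. Consequently $\Tr Z(t)\le2^{s+1}$, $\langle\Gamma,Z(t)\rangle=1$, and
\[
\Delta_0(Z(t))=\frac{2^s-1}{st},\qquad
\Delta_i(Z(t))=0\quad(0<i<s),\qquad
\Delta_s(Z(t))=-2^{s-1}t^{\gamma-1}.
\]
Take a step with $hZ(t)$, where $0<h\le2^{-s-1}$. It raises $w_0$ by at most $1/2$, lowers $w_s\ge1$ by at most $1/4$, and changes nothing else. By \eqref{eq:blocks}, $w^k\in\Omega$. Since $\langle G(\chi(t)),Z(t)\rangle=0$, Lemma~\ref{lm:lift} gives
\begin{equation}\label{eq:bad}
\nu_k=\ell^{-3}\|R^k\|^2=h^2\sum_{i=0}^s\|G_i\|^2\Delta_i(Z(t))^2\asymp h^2t^{2\gamma-2},\qquad p_k-p^\star=nh.
\end{equation}
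Here and below, $\asymp$ denotes equality up to positive factors bounded above and below in terms of $s$, $\ell$, and $\alpha$.

\emph{Step 3: the schedule.} For $j\ge0$, let
\[
t_j\coloneqq2^j,\qquad M_j\coloneqq\bigl\lceil\bar c\,t_j^{2/(1-\alpha)}\bigr\rceil,\qquad h_j\coloneqq2^{-s-1}t_j^{1-\gamma-\alpha/(1-\alpha)}.
\]
By \eqref{eq:exponent}, the condition $\alpha\ge\alpha_s$ ensures that $h_j\le2^{-s-1}$. Stage $j$ consists of $M_j$ drifting steps from the current point to $\chi(t_j)$, followed by one step with $h_jZ(t_j)$.

We check that Step~1 applies. In stage $0$ the displacement is $x=\chi(1)=\mathbf1$. In stage $j\ge1$, both endpoints lie in $\Omega\cap[0,t_j]^{s+1}$, and $x_0\ge t_j/2-1/2\ge t_j/4$. Thus $|x_i|\le t_j\le4x_0$. Also $M_j\ge\bar ct_j$.

Every index $k$ in stage $j\ge1$ lies between $M_{j-1}$ and $\sum_{i\le j}(M_i+1)$, so $k\asymp t_j^{2/(1-\alpha)}$. By \eqref{eq:drift}, the drifting steps have $\nu_k=O(t_j^{-2\alpha/(1-\alpha)})=O(k^{-\alpha})$. By \eqref{eq:bad} and \eqref{eq:exponent}, the last step of the stage has
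\[
\nu_k\asymp\|R^k\|^2\asymp t_j^{-2\alpha/(1-\alpha)}\asymp k^{-\alpha},\qquad
p_k-p^\star=nh_j\asymp k^{-(2-\gamma)(\alpha-\alpha_s)/2}.
\]
If $\alpha=\alpha_s$, then $p_k-p^\star=2^{-s-1}n$ at the end of every stage. Compactness of $\cM$ then gives a nonoptimal cluster point.

\emph{Step 4: the singularity degree.} Let
\[
T_1\coloneqq I-G_0-\sum_{i=2}^sv_iv_i^\T,\qquad
T_i\coloneqq2v_iv_i^\T-u_{i-1}v_{i-1}^\T-v_{i-1}u_{i-1}^\T\quad(2\le i\le s).
\]
Each $T_i$ is orthogonal to $G_0,\dots,G_s$. Hence $\cV$ contains $\ell\,\iota(T_i+(1-\Tr T_i)ee^\T)$ as well as $\ell\,\iota(ee^\T)$, and so $\iota(T_i)\in\cH^\perp$. Put $L_0=\R^\ell$ and $L_i=\spn\{u_1,\dots,u_s,v_{i+1},\dots,v_s\}$ for $1\le i\le s$. The quadratic form of $T_i$ is nonnegative on $L_{i-1}$, with zero set $L_i$. Finally, $L_s$ is the range of $G_0\succeq0$, and $\iota(G_0)\in\ker\cA\subseteq\cH$ because $C=0$.

By \eqref{eq:iota}, the matrices $\iota(T_i)$ and the subspaces $U^\T(\R^\ell\otimes L_i)$ form a facial reduction sequence. The singularity degree is therefore at most $s$. If it were some $s'<s$, the run with $\alpha=\alpha_s$ would satisfy $\nu_k=o(k^{-\alpha_{s'}})$ and contradict Corollary~\ref{cor:spectral}(i).
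\end{proof}

\section{Conclusions and future work}\label{sec:concl}
Different forms of convergence of \texttt{ManiDSDP} need different inner accuracies. Vanishing errors give feasibility, convergence of the dual objective, and optimality of primal-dual cluster points. On problems with a KKT point and singularity degree $s$, the threshold for convergence of the matrix iterates to the solution set is $k^{-\alpha_s}$. Summability is the threshold for convergence of the multipliers.

Three questions remain.
\begin{itemize}
\item \emph{Problems without a KKT point.} We prove convergence of the primal objective only on average. We have not determined the tolerance needed for the whole sequence.
\item \emph{Varying penalties with delay.} We have not determined the largest admissible $\theta$ when both $\rho>0$ and $\kappa>1$.
\item \emph{Convergence to a single matrix.} When $\mathcal S^\star$ is not a singleton, we do not prove that $S^k$ converges. This would require information about the inner solver beyond its certificate.
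\end{itemize}

\begin{thebibliography}{99}
\bibitem{ACT} R.~Andrews, J.~Carpentier, and A.~Taylor, \emph{Augmented Lagrangian methods for infeasible convex optimization problems and diverging proximal-point algorithms}, arXiv:2506.22428, 2025.

\bibitem{BCCP} G.~Beretta, T.~Cesari, R.~Colomboni, and A.~Paudice, \emph{A minimax analysis of the last iterate of the subgradient method in finite dimension}, arXiv:2607.15980, 2026.

\bibitem{CL} R.~Correa and C.~Lemar\'echal, \emph{Convergence of some algorithms for convex minimization}, Math. Program., 62 (1993), pp.~261--275.

\bibitem{DLW} D.~Drusvyatskiy, G.~Li, and H.~Wolkowicz, \emph{A note on alternating projections for ill-posed semidefinite feasibility problems}, Math. Program., 162 (2017), pp.~537--548.

\bibitem{LMT} B.~K. Le, B.~S. Mordukhovich, and M.~A. Th\'era, \emph{Inexact proximal point and Tseng algorithms with nonsummable errors to solve monotone inclusions}, arXiv:2606.01536, 2026.

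\bibitem{LDZ} F.-Y. Liao, L.~Ding, and Y.~Zheng, \emph{Inexact augmented Lagrangian methods for conic programs: Quadratic growth and linear convergence}, arXiv:2410.22683, 2024.

\bibitem{LLM} Y.-F. Liu, X.~Liu, and S.~Ma, \emph{On the nonergodic convergence rate of an inexact augmented Lagrangian framework for composite convex programming}, Math. Oper. Res., 44 (2019), pp.~632--650. Theorem numbers refer to arXiv:1603.05738.

\bibitem{MS} R.~D.~C. Monteiro and B.~F. Svaiter, \emph{Convergence rate of inexact proximal point methods with relative error criteria for convex optimization}, preprint, Optimization Online, 2010.

\bibitem{Roc76} R.~T. Rockafellar, \emph{Augmented Lagrangians and applications of the proximal point algorithm in convex programming}, Math. Oper. Res., 1 (1976), pp.~97--116.

\bibitem{SS} M.~V. Solodov and B.~F. Svaiter, \emph{A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator}, Set-Valued Anal., 7 (1999), pp.~323--345.

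\bibitem{Sturm} J.~F. Sturm, \emph{Error bounds for linear matrix inequalities}, SIAM J. Optim., 10 (2000), pp.~1228--1248.

\bibitem{WH} J.~Wang and L.~Hu, \emph{Solving low-rank semidefinite programs via manifold optimization}, arXiv:2303.01722, 2023.

\bibitem{WHX} J.~Wang, L.~Hu, and B.~Xia, \emph{A dual Riemannian augmented Lagrangian method for low-rank SDPs with unit diagonal}, arXiv:2512.04406, 2025.

\bibitem{Zas} A.~J. Zaslavski, \emph{Convergence of a proximal point method in the presence of computational errors in Hilbert spaces}, SIAM J. Optim., 20 (2010), pp.~2413--2421.
\end{thebibliography}
\end{document}
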